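# Sharp Rates for Kernel Quantile Discrepancies on Domains with Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quantile discrepancies compare distributions through the quantiles of random functions in a reproducing kernel Hilbert space (RKHS). Naslidnyk et al. (2025) conjectured that, for densities bounded away from zero, the expected discrepancy of order $p>1$ can be estimated at rate $n^{-1/2}$. We find the exact worst-case rate of the empirical estimator on every compact connected manifold with corners of dimension $d\ge2$. We show that: (i) the conjecture holds precisely when $p$ is below an explicit critical order; (ii) for $p=2$ it is true on the ball but false on the cube, where the rate is $n^{-1/4-1/(2d)}$ for $d\ge3$; and (iii) no estimator improves the exponent. The results also cover the sliced Wasserstein distance on balls, spheres and cubes.

## 1 Introduction

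A distance between distributions is useful in statistics only if it can be estimated from samples. The maximum mean discrepancy (MMD) can be estimated at rate $n^{-1/2}$ in any dimension (Gretton et al., 2012), and this is optimal (Cribeiro-Ramallo et al., 2026). Naslidnyk et al. (2025) introduced an alternative, the *expected kernel quantile discrepancy* (e-KQD), and gave the same rate for order $p=1$.

Their main experiments, however, use $p=2$. For $p>1$, their Conjecture 1 asserts that the rate persists whenever the densities are bounded away from zero. Some condition on the domain is needed, since a gap in the support already slows convergence in one dimension (Bobkov and Ledoux, 2019). We show that the conjecture fails even on the cube, and we determine what replaces it.

Firstly, Theorem 1 gives the worst-case error of the empirical estimator up to constants. It depends on the domain only through its dimension and the largest number of faces that meet at a point. Theorem 2 deduces the exact range of validity of the conjecture. Outside this range, a generic density is a counterexample.

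Secondly, Theorem 3 treats densities that are also bounded above. The rate improves, but even the uniform distribution can violate the conjecture.

Finally, Theorem 4 extends the lower bound to arbitrary estimators. It also shows that averaging over directions can be statistically easier than maximising over them.

## 2 Background

### 2.1 Kernel Quantile Discrepancies

Let $k$ be a kernel on $\mathcal X$, with RKHS $\mathcal H$ and unit sphere $S_{\mathcal H}$. Write $\rho^\alpha_{u\#P}$ for the $\alpha$-quantile of $u(X)$, $X\sim P$. Given probability measures $\nu$ on $[0,1]$ and $\gamma$ on $S_{\mathcal H}$, put

$$\tau_p^p(P,Q;u)=\int_0^1|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}|^p\,\nu(d\alpha),\qquad D(P,Q)=\big(\mathbb E_{u\sim\gamma}\,\tau_p^p(P,Q;u)\big)^{1/p}.$$

Then $D$ is $\text{e-KQD}_p$, and $\sup_{u\in S_{\mathcal H}}\tau_p$ is $\text{sup-KQD}_p$. Let $D_l$ be the version of $D$ that averages over $l$ i.i.d. directions from $\gamma$, drawn independently of the data. Let $P_n,P_n',Q_n$ be the empirical measures of independent $n$-samples from $P,P,Q$. The conjecture states that, for densities bounded away from zero,

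$$\mathbb E\,|D_l(P_n,Q_n)-D(P,Q)|=O(l^{-1/2}+n^{-1/2}).\tag{1}$$

It also has a moment condition, which is automatic for the bounded kernels considered here.

### 2.2 Rates of Convergence

**One dimension.** Bobkov and Ledoux (2019) characterise the rate $\mathbb E W_p^p(P_n,P)=O(n^{-p/2})$ on the line by finiteness of $J_p=\int (F(1-F))^{p/2}f^{1-p}$, where $F$ and $f$ are the distribution function and density.

**Sliced distances.** For the linear kernel and uniform $\nu,\gamma$, the distance $D$ is the sliced Wasserstein distance $\mathrm{SW}_p$. The closest work is by Manole et al. (2022). They obtain the rate $n^{-1/2}$ when the average of $J_p$ over directions is finite, and the minimax rate $n^{-1/(2p)}$ without that restriction. This leaves the rate for densities bounded below undetermined. Nietert et al. (2022) treat log-concave laws. Tran (2026) and Douzal et al. (2026) find minimax rates for the power $\mathrm{SW}_p^p$. At $P=Q$, a rate of $n^{-1/2}$ for the power gives only $n^{-1/(2p)}$ for the distance.

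## 3 Sharp Rates for Kernel Quantile Discrepancies

### 3.1 Setting

**Assumption 1.** $\mathcal X\subset\mathbb R^{d'}$ is a compact connected smooth submanifold with corners, of dimension $d\ge2$.

This means that each $x\in\mathcal X$ has a relatively open neighbourhood $\varphi([0,3)^j\times(-3,3)^{d-j})$, where $\varphi$ is a smooth embedding of $(-4,4)^d$ and $\varphi(0)=x$. We call $j$ the *depth* of $x$, and write $\kappa$ for the largest depth. A sphere has $\kappa=0$, a ball has $\kappa=1$, and a cube has $\kappa=d$.

**Assumption 2.** We have $\mathcal H\subset C^2(\mathcal X)$, and the gradients of its elements span every tangent space. The $C^2$-closure of $\mathcal H$ contains a function $v$ whose minimiser $x_0$ is unique, of depth $\kappa$, and non-degenerate.

Non-degenerate means that $\partial_{z_i}v(x_0)>0$ for all $i$ and $\nabla_y^2v(x_0)\succ0$, in a chart $(z,y)\in[0,3)^\kappa\times(-3,3)^{d-\kappa}$ centred at $x_0$.

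This is a mild condition. If $\mathcal H\subset C^2$, it suffices that the closure contain the polynomials of degree at most two. Take $v(x)=\langle w,x-x_0\rangle+C|x-x_0|^2$, with $C$ large and $w$ chosen so that $\partial_{z_i}v(x_0)=1$ and $\nabla_yv(x_0)=0$. This covers polynomial kernels $(1+\langle x,x'\rangle)^j$ with $j\ge2$ and Matérn kernels of smoothness above $2$. It covers the Gaussian kernel, whose RKHS contains every polynomial times a fixed Gaussian. The linear kernel satisfies the assumption on balls, spheres, cubes and their products.

**Assumption 3.** The density of $\nu$ lies between two positive constants. The measure $\gamma$ is the law of $f/\|f\|_{\mathcal H}$, where $f$ is a centred Gaussian element of $\mathcal H$ with injective covariance operator.

This includes the Gaussian e-KQD of Naslidnyk et al. with any reference probability measure of full support. It also includes uniform directions for the linear kernel.

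Throughout, these assumptions hold, $p>1$ is real, and $n$ is large. Let $\lambda$ be normalised volume on $\mathcal X$, and fix $c_0\in(0,1)$. Let $\mathcal P$ be the set of probability measures with $\lambda$-density at least $c_0$. Constants in $\lesssim$ and $\asymp$ may depend on $\mathcal X,k,\nu,\gamma,p,c_0$.

### 3.2 The Empirical Estimator

With the convention $1/0=\infty$, define

$$r_1=\frac{2(d+p)}{d+\kappa},\qquad r_2=\frac{2(d+\kappa+2p)}{d+3\kappa},\qquad p_*=\min\Big\{\frac{2d}{d+\kappa-2},\ \frac{2(d+\kappa)}{(d+3\kappa-4)_+}\Big\}.$$

Let $r_*=\min(r_1,r_2)$. Then $p-p_*$ and $p-r_*$ have the same sign. Put

$$\psi_n=\begin{cases}n^{-1/2},&p<p_*,\\ n^{-1/2}(\log n)^{1/p},&p=p_*,\\ n^{-r_*/(2p)},&p>p_*.\end{cases}$$

**Theorem 1 (Exact Rate for Empirical KQDs).** *Each of the following quantities is $\asymp\psi_n$:*

$$\sup_{P\in\mathcal P}\mathbb E D(P_n,P_n'),\qquad \sup_{P,Q\in\mathcal P}\mathbb E|D(P_n,Q_n)-D(P,Q)|,\qquad \sup_{P\in\mathcal P}\big(\mathbb E D^p(P_n,P)\big)^{1/p}.$$

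The proof is in Appendices A.1–A.4. Informally, the exponents arise as follows. Set

$$a=(d+\kappa)/2,\qquad b=(d-\kappa)/2.$$

Near a minimiser of depth $\kappa$, the cap $\{u\le\min u+t\}$ has $\kappa$ sides of length $t$ and $d-\kappa$ sides of length $\sqrt t$. Its volume is $t^a$, and it contains a given point with probability at most of order $t^b$.

A narrow spike in the density has sampling error $n^{-1/2}$, which is absorbed by a cap with $t^a=n^{-1/2}$. The average transport cost is $t^{b+a+p}=n^{-r_1/2}$. Splitting the spike into $t^{-b}$ smaller ones gives $t^a=(t^b/n)^{1/2}$ and cost $t^{a+p}=n^{-r_2/2}$. Theorem 1 says that no density does worse.

**Theorem 2 (Range of Validity of the Conjecture).** *If $p<p_*$, then (1) holds for all $P,Q\in\mathcal P$, and it holds uniformly if also $p\le2$. If $p\ge p_*$, the set of $P$ for which (1) holds with $Q=P$ is meagre in $\mathcal P$ under total variation.*

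The space $\mathcal P$ is complete, so in the second case counterexamples are dense. Bounding the density above does not always remove them.

**Theorem 3 (Bounded Densities).** *Let $P\in\mathcal P$ have a bounded density, and put $\beta=\frac1p+\frac2{d+\kappa}$. With constants depending also on the bound,*

$$\mathbb E D(P_n,P_n')\asymp\begin{cases}n^{-\min(1/2,\,\beta)},&\beta\ne1/2,\\ n^{-1/2}(\log n)^{1/p},&\beta=1/2.\end{cases}$$

For example, the uniform law on $[0,1]^4$ violates (1) for $p=4$. Theorems 2 and 3 are proven in Appendices A.5 and A.6.

### 3.3 Arbitrary Estimators

Let $\mathcal R_n=\inf_{\widehat D}\sup_{P,Q\in\mathcal P}\mathbb E|\widehat D-D(P,Q)|$, where $\widehat D$ ranges over all estimators based on the two samples.

**Theorem 4 (Minimax Lower Bounds).** *If $p\ge\kappa$, $\kappa=d$, or $p<p_*$, then $\mathcal R_n\asymp\psi_n$. In every case, for some constant $C$,*

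$$\psi_n(\log n)^{-C}\lesssim\mathcal R_n\lesssim\psi_n.$$

*The corresponding minimax risk for $\text{sup-KQD}_p$ is $\gtrsim n^{-1/(2p)-1/(d+\kappa)}$.*

The proof is in Appendix A.7. It uses Le Cam's method (Tsybakov, 2009) and the moment-matching method of Lepski et al. (1999), which Niles-Weed and Rigollet (2022) applied to Wasserstein distances.

## 4 Spheres, Balls and Cubes

In the following cases, the empirical estimator is minimax optimal up to constants for every $p$.

| Domain | $\kappa$ | Critical order $p_*$ | Rate for $p>p_*$ |
|---|---|---|---|
| Sphere, or any closed manifold | $0$ | $2d/(d-2)$ | $n^{-1/p-1/d}$ |
| Ball, or any smooth domain | $1$ | $2d/(d-1)$ | $n^{-(d+p)/(p(d+1))}$ |
| Cube | $d$ | $d/(d-1)$ | $n^{-1/(2p)-1/(2d)}$ |

**The case $p=2$.** The conjecture holds if and only if $\kappa\le1$, that is, the domain has no corners. The rate is $\sqrt{\log n/n}$ for $\kappa=2$, and polynomially slower for $\kappa\ge3$. On a ball with $d\ge4$, e-KQD can be estimated at rate $n^{-1/2}$, while sup-KQD cannot.

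**The proposed route to the conjecture.** Naslidnyk et al. suggested using Morse theory to prove $\mathbb E_u\int f_{u\#P}^{1-p}<\infty$, where $f_{u\#P}$ is the projected density. This condition is too strong. Take $p=2$ and $P=\lambda$ on a ball with $d\ge3$. For the directions in Lemma 3, Cauchy–Schwarz bounds the integral over $(\min u,\min u+t)$ below by $ct^{2-a}$. This does not vanish as $t\to0$, so the integral diverges, although (1) holds.

## 5 Discussion and Future Work

A lower bound on the density does not give e-KQD the dimension-free rate of the MMD. On the cube, the optimal exponent tends to $1/(2p)$ as $d$ grows, so the benefit of the assumption disappears.

Several questions remain. Theorem 4 leaves a logarithmic gap when $p_*\le p<\kappa<d$. Our lower bounds come from caps near the extremes of $u$, so it would be useful to know how much is gained when $\nu$ down-weights extreme quantiles. Finally, we treat a fixed $\gamma$, as the conjecture does, and do not cover directions built from the data.

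## References

- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
- Cribeiro-Ramallo, J., Kalinke, F. and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- Douzal, A., Dieuleveut, A. and Scornet, E. (2026). Computationally efficient minimax estimation of sliced Wasserstein distances. arXiv:2612.26989.
- Gagliardo, E. (1958). Proprietà di alcune classi di funzioni in più variabili. *Ricerche Mat.* 7.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Manole, T., Balakrishnan, S. and Wasserman, L. (2022). Minimax confidence intervals for the sliced Wasserstein distance. *Electron. J. Stat.* 16.
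- Naslidnyk, M., Chau, S. L., Briol, F.-X. and Muandet, K. (2025). Kernel quantile embeddings and associated probability metrics. *ICML*. arXiv:2505.20433.
- Nietert, S., Sadhu, R., Goldfeld, Z. and Kato, K. (2022). Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*.
- Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- Tran, B. T. (2026). Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

# Supplementary Material

## A Proof of Theoretical Results

A *scale* is a number $t\in\{1,4^{-1},4^{-2},\dots\}$. Note that $a\ge1$, $a+b=d$, $r_1=(p+a+b)/a$ and $r_2=(p+a)/(a-b/2)$. By Assumption 3, $\tau_p(P,Q;u)\asymp W_p(u\#P,u\#Q)$.

The *core* of a chart is the part where all coordinates have modulus below $1$. Fix finitely many charts, including the one at $x_0$, whose cores cover $\mathcal X$. In each, write the coordinates as $(z,y)\in\mathbb R^\kappa\times\mathbb R^{d-\kappa}$. From a point of a core, we may increase $z$ and move $y$ in any direction. When $\kappa=d$, the variable $y$ is absent.

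In these charts $\lambda$ has density $\asymp1$. By the closed graph theorem, $\|u\|_{C^2}\lesssim1$ on $S_{\mathcal H}$.

We use Rosenthal's inequality in the form

$$\mathbb E|(P_n-P)(A)|^r\lesssim(P(A)/n)^{r/2}+P(A)n^{1-r}\qquad(r\ge2).\tag{2}$$

For $r\le2$, the first term alone is an upper bound, by Jensen's inequality.

### A.1 Sublevel Sets

For $u\in S_{\mathcal H}$, let $V(s)=\lambda(u\le s)$ and $\bar V=\min(V,1-V)$.

**Lemma 1.** *Uniformly over $u\in S_{\mathcal H}$, points $x$ of a core, and $t>0$:*

*(a) $|\nabla_yu(x)|^{2a}\lesssim\lambda(u<u(x))$.*

*(b) $\gamma\{u:|\nabla_yu(x)|^2\le t\}\lesssim t^b$.*

*(c) $V'\gtrsim\bar V^{1-1/a}$ almost everywhere on $(\min u,\max u)$.*

*Proof.* (a) Let $g=\nabla_yu(x)\ne0$. Consider displacements $h$ with $h_z\in[0,\eta^2|g|^2]^\kappa$ and $|h_y+\eta g|\le\eta|g|/2$. For a small constant $\eta$, Taylor's formula gives

$$u(x+h)-u(x)\le-\eta|g|^2/2+C\eta^2|g|^2<0.$$

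These displacements fill a volume $\asymp|g|^{d+\kappa}$.

(b) Assume $b>0$ and put $Z=\nabla_yf(x)$. Its covariance is positive definite by Assumptions 2 and 3, and uniformly so by compactness. Gaussian regression gives

$$f=f_0+\sum_iZ_ig_i.\tag{3}$$

Here $f_0$ is independent of $Z$ and $\nabla_yf_0(x)=0$. The $g_i$ are deterministic, $\|g_i\|_{\mathcal H}\lesssim1$, and $\nabla_yg_i(x)$ is the $i$th basis vector. For small $t$, the event $|Z|\le\sqrt t\|f\|_{\mathcal H}$ implies $|Z|\le2\sqrt t\|f_0\|_{\mathcal H}$. Its probability is therefore $\lesssim t^b\,\mathbb E\|f_0\|_{\mathcal H}^{2b}\lesssim t^b$. For other $t$ the claim is trivial.

(c) Fix $s$ at which $V$ is differentiable, and let $\alpha=V(s)$. Put $g_\epsilon=\min\{1,(s+\epsilon-u)_+/\epsilon\}$. As $\epsilon\to0$, we have $g_\epsilon\to1_{\{u\le s\}}$ and $\limsup\|\nabla g_\epsilon\|_1\lesssim V'(s)$.

Since $\mathcal X$ is compact and connected, it satisfies the Poincaré inequality $\|g-\int g\,d\lambda\|_1\lesssim\|\nabla g\|_1$. Hence $V'(s)\gtrsim\alpha(1-\alpha)$, which suffices when $\bar V(s)$ exceeds any fixed constant. Replacing $u$ by $-u$ if necessary, we may now assume that $\alpha=t^a$ is small.

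Take a smooth partition of unity subordinate to the cores. Some member $\chi$ satisfies $\|\chi1_{\{u\le s\}}\|_{d/(d-1)}\gtrsim\alpha^{(d-1)/d}$. The inequality of Gagliardo (1958) states that

$$\|g\|_{d/(d-1)}^d\le\prod_{i=1}^d\|\partial_ig\|_1$$

for Lipschitz $g$ of bounded support. It holds on $[0,\infty)^j\times\mathbb R^{d-j}$, since its proof uses only $|g(x)|\le\int_{x_i}^\infty|\partial_ig|$.

Apply it to $\chi g_\epsilon$. On the support of this function, (a) gives $|\nabla_yu|\lesssim V(s+\epsilon)^{1/(2a)}$. Letting $\epsilon\to0$,

$$\alpha^{d-1}\lesssim(\alpha+V'(s))^\kappa\,(\alpha+\sqrt t\,V'(s))^{d-\kappa}.$$

Writing $V'(s)=\omega\alpha/t$, we obtain $1\lesssim(\sqrt t+\omega)^d$. For small $t$, this forces $\omega\gtrsim1$. ∎

Let $A_{u,s}$ be $\{u\le s\}$ if $V(s)\le1/2$, and $\{u>s\}$ otherwise. For a scale $t$, define

$$\Sigma_{u,t}=\{s:(t/4)^a<\bar V(s)\le t^a\},\qquad\langle g(A)\rangle_t=\frac1t\,\mathbb E_{u\sim\gamma}\int_{\Sigma_{u,t}}g(A_{u,s})\,ds.$$

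The sets in this average have volume $\asymp t^a$. Put $r_0=1+(p-1)/a\in(1,p]$ and $\Phi(x)=\min(x^{r_0},x^p)$. Then $\Phi(x)\le x^r$ for every $r\in[r_0,p]$.

**Lemma 2.** *For every probability measure $R$, we have $\langle1\rangle_t\lesssim1$ and $\langle R(A)\rangle_t\lesssim t^b$. If $P\ge c_0\lambda$ is a probability measure, then*

$$D^p(P,R)\lesssim\sum_{\text{scales }t}t^{p+a}\big\langle\Phi\big(|(R-P)(A)|/t^a\big)\big\rangle_t.\tag{4}$$

*Proof.* On $\Sigma_{u,t}$ we have $V'\gtrsim t^{a-1}$, while the integral of $V'$ is at most $2t^a$. So $|\Sigma_{u,t}|\lesssim t$, which is the first claim. If $x\in A_{u,s}$ for some $s\in\Sigma_{u,t}$, Lemma 1(a) for $\pm u$ gives $|\nabla_yu(x)|^2\lesssim t$. Lemma 1(b) and integration over $x\sim R$ give the second claim.

Let $F,G$ be the distribution functions of $u\#P,u\#R$. Write

$$|G^{-1}(\alpha)-F^{-1}(\alpha)|^p=p\int|s-F^{-1}(\alpha)|^{p-1}ds,$$

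where $s$ runs between the two quantiles. Fix a continuity point $s\in\Sigma_{u,t}$ of $V$. The levels $\alpha$ to which $s$ contributes fill an interval of length $\Delta=|F(s)-G(s)|$. For each of them, the open interval $I$ between $s$ and $F^{-1}(\alpha)$ has $u\#P$-mass at most $\Delta$.

Hence $V(I)$ lies in an interval $J\subset[0,1]$ of length at most $\Delta/c_0$ with endpoint $V(s)$. By Lemma 1(c) and monotonicity of $V$,

$$|I|\lesssim\int_J\min(x,1-x)^{1/a-1}dx\lesssim\min(\Delta^{1/a},\Delta t^{1-a}).$$

The contribution of $s$ is therefore $\lesssim t^{p+a-1}\Phi(\Delta/t^a)$. Integrating over $s$ and $u$ gives (4). ∎

### A.2 Proof of Theorem 1: Upper Bound

The first quantity in Theorem 1 is at most the second, and the second is at most twice the third. We bound the third.

By (2), $\mathbb E|(P_n-P)(A)|^r\lesssim n^{-r/2}P(A)^{\min(1,r/2)}$. Take $R=P_n$ in (4). By Hölder's inequality and Lemma 2, for every $r\in[r_0,p]$ the expected term at scale $t$ is

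$$\lesssim n^{-r/2}\,t^{e(r)},\qquad e(r)=p+a-ar+b\min(1,r/2).$$

The function $e$ is strictly decreasing, with $e(r_*)=0$, $e(r_0)\ge1$ and $e(2)=p-\kappa$.

- If $p<r_*$, take $r=p$. The sum is $\lesssim n^{-p/2}$.
- If $p=r_*$, take $r=p$ for $t\ge n^{-p}$ and $r=r_0$ otherwise. The sum is $\lesssim n^{-p/2}\log n$.
- If $p>r_*$ and $e$ has constant slope $-c$ near $r_*$, take $r=r_*\pm\eta$ with $\eta$ small. The terms are $\lesssim n^{-r_*/2}\min_\pm(\sqrt n\,t^c)^{\pm\eta}$, and their sum is $\lesssim n^{-r_*/2}$.

**The remaining case.** Here $r_*=2<p$ and $b>0$, so $2<p=\kappa<d$ and $p+b=a$. We must bound the sum by $C/n$. Fix $0<\eta<1/d$ with $2\pm2\eta\in[r_0,p]$, and put $\phi(x)=\min(x^{1-\eta},x^{1+\eta})$. For sets of volume $\asymp t^a$,

$$\mathbb E\,\Phi\big(|(P_n-P)(A)|/t^a\big)\lesssim\phi\big(P(A)/(nt^{2a})\big).\tag{5}$$

Indeed, Jensen's inequality gives the power $1-\eta$. If $P(A)\le nt^{2a}$, then $nP(A)\ge P(A)^2t^{-2a}\gtrsim1$, and (2) gives the power $1+\eta$.

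Split $\mathcal X$ into finitely many Borel pieces, each inside a core. Cut each piece into *cells* using the coordinate grid with sides $t$ in $z$ and $\sqrt t$ in $y$. These partitions are nested, and a cell at scale $t$ contains at most $4^a$ cells at scale $t/4$. Let $m(A)$ count the cells that meet $A$. We claim that

$$\int_{\Sigma_{u,t}}m(A_{u,s})^\eta\,ds\lesssim t.\tag{6}$$

By symmetry, consider $s\in\Sigma_{u,t}$ with $V(s)\le1/2$, and suppose $m(A_{u,s})\ge m$. Choose $\gtrsim m$ points of $A_{u,s}$ in pairwise non-adjacent cells of one piece. For $\epsilon\le1$, attach to each point $x$ the box $x+\epsilon([0,t]^\kappa\times[0,\sqrt t]^{d-\kappa})$.

These boxes are disjoint and have volume $\asymp\epsilon^dt^a$. By Lemma 1(a), they lie in $\{u\le s+C\epsilon t\}$. For large $m$, the choice $\epsilon=C'm^{-1/d}$ gives $V(s+C\epsilon t)>t^a\ge V(s)$. All such $s$ thus lie in an interval of length $\lesssim tm^{-1/d}$. Since $|\Sigma_{u,t}|\lesssim t$ and $\eta<1/d$, (6) follows.

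Next, $\phi(x_1+\dots+x_m)\lesssim m^\eta\sum_i\phi(x_i)$. To see this, apply Hölder's inequality to the $x_i\le1$ and subadditivity of $x^{1-\eta}$ to the rest. Also, a cell $B$ meets some $A_{u,s}$ with $s\in\Sigma_{u,t}$ only if $|\nabla_yu|^2\lesssim t$ throughout $B$. This event has probability $\lesssim t^b$.

Combining these facts with (5) and (6), the expected term at scale $t$ is

$$\lesssim t^{p+a+b}\sum_B\phi\Big(\frac{P(B)}{nt^{2a}}\Big)=\frac1n\,\mathbb E\min(\Xi_t^\eta,\Xi_t^{-\eta}),\qquad\Xi_t=\frac{nt^{2a}}{P(B_t)},$$

where $B_t$ is the cell containing $X\sim P$. Counting subcells gives $\mathbb E[\Xi_{t/4}\mid B_t]\le4^{-a}\Xi_t$.

The function $H(x)=x^\eta/(1+x^\eta)$ is increasing, concave and bounded by $1$. It satisfies $H(x)-H(4^{-a}x)\gtrsim\min(x^\eta,x^{-\eta})$. By Jensen's inequality,

$$\mathbb E\min(\Xi_t^\eta,\Xi_t^{-\eta})\lesssim\mathbb EH(\Xi_t)-\mathbb EH(\Xi_{t/4}).$$

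The sum over scales telescopes, which gives the bound $C/n$. ∎

### A.3 A General Lower Bound

In the core of the chart at $x_0$, let $q_{y'}(z,y)=\sum_iz_i+|y-y'|^2$. Set $q_{y'}=1$ on the rest of $\mathcal X$.

**Lemma 3.** *There are constants $K\ge1$ and $c_1\in(0,1/4)$, a probability measure $\gamma_0\le K\gamma$, and a measurable map $u\mapsto y_u$ with the following properties. Under $\gamma_0$, the point $y_u$ is uniform on $[-c_1,c_1]^{d-\kappa}$, and almost surely*

$$K^{-1}q_{y_u}\le u-\min u\le Kq_{y_u}.\tag{7}$$

*Proof.* Choose a small box at $x_0$ on which the $\partial_{z_i}v$ and the eigenvalues of $\nabla_y^2v$ are bounded away from zero. Let $\mathcal U$ be a sufficiently small $C^2$-ball around $v$. Every $f\in\mathcal U$ has the same properties, and exceeds its minimum by a fixed amount outside the box. So $f$ has a unique minimiser $(0,y_f)$, close to $x_0$, and $f-\min f\asymp q_{y_f}$. Strong convexity in $y$ gives $|y_f-y_g|\lesssim\|f-g\|_{C^1}$ on $\mathcal U$.

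Now use (3) at $x_0$. The Gaussian $f$ has full support in $\mathcal H$, so it charges every $C^2$-ball around $v$. Since $\nabla_yv(x_0)=0$, so does $f_0$. Restrict to an event of positive probability on which $f_0$ lies in the concentric ball of half the radius of $\mathcal U$, the norm $\|f_0\|_{\mathcal H}$ is bounded, and $|Z|$ is at most a small constant. On this event, $f\in\mathcal U$ and $\|f\|_{\mathcal H}\asymp1$. Thus (7) holds with $y_u=y_f$.

Given $f_0$, the map $Z\mapsto y_f$ is uniformly Lipschitz. Its image contains a fixed cube around $0$, because for small $y$ the linear equation $\nabla_yf(0,y)=0$ has a solution $Z=O(|y|)$. A Lipschitz map increases volume by at most a constant factor, and the density of $Z$ is bounded below near $0$. So, on our event, the law of $y_f$ dominates a multiple of the uniform law on the cube. Reweighting by the resulting bounded Radon–Nikodym derivative gives $\gamma_0$. ∎

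For $h\in(0,1]$, define

$$Y_h=\{(0,y):y\in\sqrt h\,\mathbb Z^{d-\kappa},\ |y|_\infty\le c_1\},\qquad N_t=\max\{1,(t/h)^b\},\qquad\pi_t=\min\{1,(t/h)^b\}.$$

The grid $Y_h$ has $N\asymp h^{-b}$ points, and $Y_1=\{x_0\}$. Let $t\le t_0$, where $t_0$ is a small fixed scale. Call $u$ *$t$-active* if it satisfies (7) and $y_u\in[-c_1,c_1]^{d-\kappa}$ is within $\sqrt t$ of the grid. This has $\gamma_0$-probability $\asymp\pi_t$.

A *$t$-cap* is a set $A=\{u\le s\}$, where $u$ is $t$-active and $s\in I_{u,t}:=\min u+(Kt,2Kt)$. It lies between $\{q_{y_u}\le t\}$ and $\{q_{y_u}\le2K^2t\}$. Therefore

$$\lambda(A)\asymp t^a,\qquad\lambda(A)\le1/2,\qquad|A\cap Y_h|\asymp N_t.$$

**Lemma 4.** *Let $\mu,\mu'$ be random probability measures with $\mathbb E(\mu+\mu')\lesssim\lambda$ on $\mathcal X\setminus Y_h$. Let $T$ be a finite nonempty set of scales at most $t_0$. Suppose that for each $t\in T$ there is $0<\Delta_t\lesssim t^a/N_t$ such that every $t$-cap $A$ satisfies*

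$$\mathbb E|(\mu-\mu')(A)|\gtrsim\max\big\{\Delta_t,\ \|(\mu-\mu')(A)\|_{L^2}\big\}.$$

*Then, with probability $\gtrsim1$,*

$$D^p(\mu,\mu')\gtrsim|T|\min_{t\in T}\mathcal E_t,\qquad\mathcal E_t=\pi_t\,t^{p+a}(\Delta_t/t^a)^p.$$

*The constants depend on those in the hypotheses, but not on $h$ or $T$.*

*Proof.* For $t$-active $u$, remove the $O(N_t)$ points of $u(Y_h)$ from $I_{u,t}$. Let $S_{u,t}$ be the union of the remaining intervals of length at least $\ell_t=ct/N_t$. For small $c$, we have $|S_{u,t}|\ge Kt/2$. For inactive $u$, let $S_{u,t}$ be empty. The set $u^{-1}(S_{u,t})$ avoids $Y_h$, so $m_{u,t}=(\mu+\mu')(u\in S_{u,t})$ has expectation $\lesssim t^a$.

Let $\zeta_{u,t}(\alpha)$ be the length of the part of $S_{u,t}$ between the $\alpha$-quantiles of $u\#\mu$ and $u\#\mu'$. By Fubini's theorem and disjointness of the intervals $I_{u,t}$,

$$\int_0^1\zeta_{u,t}=\int_{S_{u,t}}|(\mu-\mu')(u\le s)|\,ds,\qquad\mathbb E_{u\sim\gamma_0}\sum_{t\in T}\int_0^1\zeta_{u,t}^p\lesssim D^p.$$

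Outside a set of levels of measure at most $m_{u,t}$, neither quantile lies in $S_{u,t}$. At those levels $\zeta_{u,t}$ is either zero or at least $\ell_t$, so $\zeta_{u,t}\le\ell_t^{1-p}\zeta_{u,t}^p$.

Put $w_t=(\pi_tt\Delta_t)^{-1}$ and $p'=p/(p-1)$. Applying Hölder's inequality on the exceptional levels gives

$$L:=\mathbb E_{u\sim\gamma_0}\sum_tw_t\int_0^1\zeta_{u,t}\ \lesssim\ DM^{1/p'}+D^p\max_tw_t\ell_t^{1-p},$$

where $M=\mathbb E_{u\sim\gamma_0}\sum_tw_t^{p'}m_{u,t}$. Write $\mathcal E=\min_t\mathcal E_t$. Substitution gives $\mathbb EM\lesssim|T|\mathcal E^{-1/(p-1)}$. The condition $N_t\lesssim t^a/\Delta_t$ gives $w_t\ell_t^{1-p}\lesssim1/\mathcal E$.

The moment hypothesis gives $\mathbb EL\gtrsim|T|$ and, by Minkowski's inequality, $\|L\|_{L^2}\lesssim\mathbb EL$. By the Paley–Zygmund inequality, $L\gtrsim|T|$ with some probability $c>0$. By Markov's inequality, $M\le(2/c)\mathbb EM$ with probability at least $1-c/2$. On the intersection of these events,

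$$|T|\lesssim D\,|T|^{1/p'}\mathcal E^{-1/p}+D^p/\mathcal E,$$

which implies $D^p\gtrsim|T|\mathcal E$. ∎

**Removing atoms.** The measures constructed below dominate $c_0\lambda$ but have atoms on $Y_h$. Spread each atom uniformly over a neighbourhood of radius $\epsilon$. This Markov kernel maps the measures into $\mathcal P$ and does not increase total variation distances. It changes $\tau_p$ by $O(\epsilon)$ uniformly in $u$, both for the measures and for their samples. Since $\epsilon$ can be arbitrarily small for each $n$, it suffices to prove the lower bounds with atoms.

### A.4 Proof of Theorem 1: Lower Bound

Fix $w\in(0,1)$ and any $P^\circ\in\mathcal P$ with bounded density. Constants may depend on both. Let $U_h$ be uniform on $Y_h$, and put

$$P=(1-w)P^\circ+w\big(c_0\lambda+(1-c_0)U_h\big).\tag{8}$$

For a $t$-cap $A$, let $v_A=2P(A)(1-P(A))$. Then $v_A\gtrsim N_th^b$. The variable $(P_n-P_n')(A)$ has second moment $v_A/n$ and fourth moment at most $v_A/n^3+3v_A^2/n^2$. When $nv_A\gtrsim1$, Hölder's inequality therefore gives

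$$\mathbb E|(P_n-P_n')(A)|\asymp\|(P_n-P_n')(A)\|_{L^2}=\sqrt{v_A/n}.\tag{9}$$

So Lemma 4 applies to $(P_n,P_n')$ with $\Delta_t=(N_th^b/n)^{1/2}$, provided $nh^b\gtrsim1$ and $N_t\Delta_t\lesssim t^a$. We have

$$\mathcal E_t=n^{-p/2}t^{a(r_1-p)}\quad\text{if }h=1,\qquad\mathcal E_t=n^{-p/2}t^{(a-b/2)(r_2-p)}\quad\text{if }h\le t.$$

Make the following choices.

| Case | $h$ | $T$ | Lower bound on $D^p$ |
|---|---|---|---|
| any $p$ | $1$ | $\{t_0\}$ | $n^{-p/2}$ |
| any $p$ | $1$ | one scale, $t^{2a}\asymp1/n$ | $n^{-r_1/2}$ |
| any $p$ | $t$ | one scale, $t^{2a-b}\asymp1/n$ | $n^{-r_2/2}$ |
| $p=r_1$ | $1$ | all scales in $[n^{-1/(2d)},t_0]$ | $n^{-p/2}\log n$ |
| $p=r_2$ | $n^{-1/(2d)}$ | all scales in $[h,t_0]$ | $n^{-p/2}\log n$ |

The provisos follow from $b\le a\le d$. In the last row, for instance, $N_t\Delta_t\le h^{-b}n^{-1/2}=h^a\le t^a$. Each bound holds with probability $\gtrsim1$, so the best applicable row gives $\mathbb ED(P_n,P_n')\gtrsim\psi_n$. ∎

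### A.5 Proof of Theorem 2

Let $p<p_*$. The triangle inequality gives

$$|D_l(P_n,Q_n)-D(P,Q)|\le D_l(P_n,P)+D_l(Q_n,Q)+|D_l(P,Q)-D(P,Q)|.$$

Since $\mathbb ED_l^p(P_n,P)=\mathbb ED^p(P_n,P)$, Theorem 1 bounds the first two expectations by $Cn^{-1/2}$. The last term vanishes almost surely if $D=D(P,Q)=0$. Otherwise, boundedness of $\tau_p$ gives $\operatorname{Var}_u(\tau_p^p)\lesssim D^p$, and hence

$$\mathbb E|D_l-D|\le D^{1-p}\,\mathbb E|D_l^p-D^p|\lesssim D^{1-p/2}\,l^{-1/2}.$$

This proves (1), uniformly when $p\le2$.

Now let $p\ge p_*$. For each integer $j$, the set

$$\mathcal F_j=\{P\in\mathcal P:\mathbb ED(P_n,P_n')\le jn^{-1/2}\text{ for all }n\}$$

is closed in total variation. Bounded densities are dense in $\mathcal P$. After removing atoms, the measures (8) lie within $w$ of $P^\circ$ and satisfy $\mathbb ED(P_n,P_n')\ge c(P^\circ,w)\psi_n$. Since $\sqrt n\,\psi_n\to\infty$, each $\mathcal F_j$ has empty interior. If (1) holds for $(P,P)$, letting $l\to\infty$ shows that $P\in\bigcup_j\mathcal F_j$. ∎

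### A.6 Proof of Theorem 3

Now $P(A)\asymp t^a$ in (4). For $t^a\ge1/n$, use (2) with $r=p$. The expected term is $\lesssim t^{p+a}(nt^a)^{-p/2}$. For smaller $t$, use $r=r_0$. The term is $\lesssim tn^{-r_0}$, and these terms sum to $O(n^{-1-p/a})$. Summing over all scales and applying the triangle inequality gives the upper bound.

For the lower bound, (9) allows $\Delta_t=(t^a/n)^{1/2}$ whenever $t^a\gtrsim1/n$. For $h\le t$, this gives $\mathcal E_t=t^{p+a}(nt^a)^{-p/2}$. Apply Lemma 4 with $h=t=t_0$ if $\beta>1/2$, and with $h=t\asymp n^{-1/a}$ if $\beta<1/2$. If $\beta=1/2$, use $h$ and $T$ from the last row of the table. ∎

### A.7 Proof of Theorem 4

The upper bound follows from Theorem 1. For the lower bounds, write $Y_h=\{x_1,\dots,x_N\}$, with $N\le n$. Put $w=1-c_0$ and $\epsilon=\frac12\sqrt{N/n}$. For $\theta\in[-1,1]^N$, define

$$P_\theta=\lambda+\frac w{2N}\sum_j(1+\epsilon\theta_j)(\delta_{x_j}-\lambda)\ \ge c_0\lambda.$$

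We always take $Q=P_0$. With $\sigma=w\epsilon/(2N)\asymp(nN)^{-1/2}$,

$$(P_\theta-P_0)(A)=\sigma S_A,\qquad S_A=\sum_j\theta_j\big(1_A(x_j)-\lambda(A)\big).$$

An observation from $P_\theta$ can be generated as follows. With probability $w$, draw a uniform label $j$ and a sign of mean $\epsilon\theta_j$, and output $x_j$ if the sign is positive. In all other cases, output a draw from $\lambda$. Revealing the labels and signs can only increase total variation distances.

**Two points.** Take $h=1$, so that $N=1$, and compare $\theta=0$ with $\theta=1$. The $\chi^2$-divergence between the sample laws is at most $(1+\epsilon^2)^n-1\le e^{1/4}-1$. Their total variation distance is thus below $1/2$, and Le Cam's method gives $\mathcal R_n\gtrsim D(P_1,P_0)$.

Apply Lemma 4 to this deterministic pair, with $\Delta_t=n^{-1/2}$ and the rows of the table that have $h=1$. We get $\mathcal R_n\gtrsim n^{-1/2}$ always. We also get $\mathcal R_n\gtrsim\psi_n$ when $r_*=r_1$, that is, when $p\ge\kappa$ or $\kappa=d$.

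For sup-KQD, take $t^{2a}\asymp1/n$ and fix one $t$-active direction $u$. The proof of Lemma 4 applies with $\gamma_0$, $\pi_t$ and $D$ replaced by $\delta_u$, $1$ and $\tau_p(\cdot,\cdot\,;u)$. It gives $\tau_p^p(P_1,P_0;u)\gtrsim t^{p+a}$, which yields the stated bound.

**Two priors.** It remains to treat $p<\kappa<d$ with $p>r_2$. Then

$$r_0<r_2<r:=\min(p,r_1)<2.$$

Choose a scale $h$ with $h^{2a-b}\asymp1/n$. Then $N=o(n)$, $\sigma\asymp h^a$ and $\psi_n^p\asymp h^{p+a}$. Put $m=\lceil\log n\rceil$, $\omega=m^{-C_1}$ and $\eta=m^4\omega^2$, where $C_1\ge3$ is fixed below.

Let $\Omega=\{x:\omega\le|x|\le1\}$, and let $g$ be a polynomial of degree at most $m$. Markov's polynomial inequality states that $\|g'\|_\infty\le m^2\|g\|_\infty$ on $[-1,1]$. It implies first that $\|g\|_\infty\le2\sup_\Omega|g|$, and then that

$$\Big|\frac{g(\omega)+g(-\omega)}2-g(0)\Big|\le\eta\sup_\Omega|g|.$$

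By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\varsigma$ on $\Omega$ with total mass zero and total variation at most $\eta$. We may take $\varsigma$ symmetric.

Normalise $\delta_0+\varsigma_+$ and $\frac12(\delta_\omega+\delta_{-\omega})+\varsigma_-$ to obtain symmetric probability measures $\Pi_0$ and $\Pi_1$. Their first $m$ moments agree. Moreover, $\Pi_0(\theta_j\ne0)\le\eta$, while $|\theta_j|\ge\omega$ under $\Pi_1$. Draw the coordinates of $\theta$ independently from one of these two laws.

*The priors cannot be distinguished.* Condition on the labels, and suppose that $j$ occurs $n_j$ times. The blocks of signs are independent. Block $j$ has density $\mathbb E\prod_i(1+\epsilon\theta_js_i)$ with respect to uniform signs $s_i$. By orthogonality, the densities under the two priors have squared $L^2$-distance at most $4\sum_{i>m}\binom{n_j}i\epsilon^{2i}$.

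Since $\mathbb E\binom{n_j}i\le(n/N)^i/i!$, the expectation of this bound is at most $4/m!$. Summing over blocks, the two sample laws have total variation distance at most $N/\sqrt{m!}=o(1)$.

*The discrepancy is large under $\Pi_1$.* Condition on the moduli $|\theta_j|$. By Khintchine's inequality, the moment hypothesis of Lemma 4 holds for $(P_\theta,P_0)$ with $\Delta_t=\sigma\omega$. The scale $t=h$ gives $\mathcal E_t\asymp h^{p+a}\omega^p$. A scale $t\asymp h\omega^{1/a}$ gives $\mathcal E_t\asymp h^{p+a}\omega^{r_1}$. In both cases $N_t=1$ and $\Delta_t\lesssim t^a$. Hence, with probability $\gtrsim1$,

$$D^p(P_\theta,P_0)\gtrsim h^{p+a}\omega^r.$$

*The discrepancy is small under $\Pi_0$.* Both $\mathbb E|S_A|$ and $\mathbb ES_A^2$ are at most $\eta N(U_h(A)+\lambda(A))$. By Lemma 2, their averages $\langle\cdot\rangle_t$ are $\lesssim v_t:=\eta(t/h)^b$.

Let $q\in[r_0,r]$. The inequality $|S_A|^q\le|S_A|+S_A^2$ gives $\langle\mathbb E|S_A|^q\rangle_t\lesssim v_t$, and Hölder's inequality gives the bound $v_t^{q/2}$. So, for every $\vartheta\in[q/2,1]$, the expected term at scale $t$ in (4) is

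$$\lesssim h^{p+a}\,\eta^\vartheta\,(t/h)^{p+a-aq+b\vartheta}.$$

For $t\le h$, take $q=r_0$ and $\vartheta=1$. The last exponent is then $1+b>0$. For $t>h$, take $q=r$. At $\vartheta=r/2$ the exponent is $e(r)<0$, so it remains negative for some fixed $\vartheta\in(r/2,1]$. Summing over scales,

$$\mathbb ED^p(P_\theta,P_0)\lesssim h^{p+a}m^{4\vartheta}\omega^{2\vartheta}.$$

This is $o(h^{p+a}\omega^r)$ once $C_1>4\vartheta/(2\vartheta-r)$.

*Conclusion.* There is $s_n\asymp\psi_n\omega^{r/p}$ such that $D\ge2s_n$ with probability $\gtrsim1$ under $\Pi_1$, while $D\le s_n$ with probability $1-o(1)$ under $\Pi_0$. For any estimator, the probabilities of $\{\widehat D\ge3s_n/2\}$ under the two priors differ by $o(1)$. Under one of the priors, its error is therefore at least $s_n/2$ with probability $\gtrsim1$. Thus $\mathcal R_n\gtrsim s_n\gtrsim\psi_n(\log n)^{-C_1}$. ∎
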